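# Optimal Assortments for Multi-size Parcel Lockers, to Within a Bounded Number of Lockers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many lockers of each size to install at a parcel-locker service point that is operated optimally. The rejection cost of an assortment is the value of a multidimensional average-cost Markov decision process, and Suárez, Deza and Raviv showed that it is not discrete convex. We prove that, near the offered load, this failure is confined to a bounded scale. When demand is of order $N$, the marginal value of a single locker is given by a partial derivative of one strongly convex function, up to an error $O(N^{-1/2})$. Consequently, a square-root rule identifies the optimal assortment to within a number of lockers that does not grow with demand, and its absolute cost gap is $O(N^{-1/2})$. Local search started at the offered load has the same two guarantees, and $O(\log N)$ cost evaluations suffice to find an exact optimum. The results hold for any number of sizes, any pickup probability and any increasing penalties, whether or not stored parcels can be relocated.

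## 1 Introduction

The designer of a parcel-locker service point chooses how many lockers of each size to install. The operator then decides, at every courier visit, which parcels to accept and where to put them. The two decisions are linked because a small parcel may occupy a large locker. Suárez, Deza and Raviv (2026) model the operating problem as a Markov decision process (MDP) and minimize facility cost plus optimal rejection cost over all assortments. They show that this objective is neither $L^\natural$- nor $M^\natural$-convex. Local search nevertheless found the optimum in all 270 instances of the first version of their paper, while the revised version reports that it can stop at a suboptimal design. Their exact method screens a simplex of designs that grows with demand, and for large systems they use a heuristic without a guarantee. This paper asks where the optimal assortment lies and how far from it local search can stop.

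For a single pool of servers, the classical answer is square-root staffing (Halfin and Whitt, 1981; Borst et al., 2004). The rule is far more accurate than its derivation suggests. Janssen et al. (2011) show that it errs by a bounded number of servers, Randhawa (2016) shows that its absolute cost gap vanishes, and Sanders et al. (2016) bound the gap for a single pool with admission control. These results concern one-dimensional chains with explicit stationary laws. As Randhawa emphasizes, the difficult step is to show that the approximation error varies slowly with capacity.

For multidimensional controlled systems, sharp error bounds concern the cost at a given capacity. Ata and Gurvich (2012) and Braverman et al. (2020) obtain such bounds from diffusion control problems, and Yan et al. (2024) use a discrete-time Gaussian model of restless bandits. Hunt and Laws (1997) and Xie et al. (2025) study admission control in large loss systems. Bounds of this kind do not settle our question. Even a cost approximation with bounded error locates the optimal design only to within $O(N^{1/4})$ lockers, and it says nothing about local optima.

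Capacity investment with upgrades is studied by Netessine et al. (2002) and Shumsky and Zhang (2009) for capacity that does not return after use. In the locker literature, Raviv (2023) sizes service points with one locker size, while Faugère and Montreuil (2020) and Kahr (2022) optimize multi-size layouts without an admission MDP.

Our main contribution is an approximation of the *marginal* value of capacity. Let $g(b)$ be the optimal rejection cost of assortment $b$, and let $L$ be the offered load, of order $N$. Theorem 1 gives a function $\gamma$, independent of $N$ and strongly convex on bounded sets, such that

$$g(b+e_j)-g(b)=\partial_j\gamma\Big(\frac{b-L}{\sqrt N}\Big)+O(N^{-1/2})\qquad\text{whenever } b=L+O(\sqrt N).$$

Theorem 2 deduces that every optimal assortment, and every outcome of local search from the offered load, equals $L+\sqrt N\beta^*+O(1)$ for one vector $\beta^*$. The proof needs no formula for the optimal policy or its stationary law. To our knowledge, this is the first square-root capacity rule with bounded error for an optimally controlled loss system with several interacting resources.

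Section 2 defines the operating models and a relaxation. Section 3 constructs $\gamma$ from a Gaussian model, Section 4 proves the marginal-value formula, and Section 5 treats the assortment problem.

## 2 Markov Decision Process for the Multi-size Locker Problem

### 2.1 Two Operating Models

There are $b_i$ lockers of size $i=1,\dots,n$, and a size-$i$ parcel fits in sizes $i,\dots,n$. In each cycle a batch $A$ arrives, with components $A_i\sim\mathrm{Poisson}(\lambda_i)$ that are independent across sizes and cycles. The operator sees the batch, rejects $r\le A$ at cost $\pi\cdot r$, and stores the rest. Penalties satisfy $0<\pi_1<\dots<\pi_n$. Every stored parcel is then collected independently with probability $p\in(0,1)$.

| Symbol | Meaning |
|---|---|
| $q=1-p$ | Probability that a parcel stays another cycle |
| $\lambda=N\alpha$, $L=\lambda/p$ | Arrival rates and offered load, with $\alpha\in(0,\infty)^n$ fixed and $N\ge1$ real |
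| $\bar v_i=\sum_{j\ge i}v_j$ | Tail sums of a vector, with $\bar v_{n+1}=0$ |
| $\lvert v\rvert$, $\langle v\rangle=1+\lvert v\rvert$ | The $\ell_1$ norm and the associated weight |
| $e_j$ | The $j$th unit vector |

We treat two models together.

* In **model R** (relocation), stored parcels may be moved freely. The state counts parcels by size. Put $\ell_i(v)=\bar v_i$.
* In **model F** (fixed placement), a parcel stays where the operator first puts it. The state counts occupied lockers by size, so a parcel placed in a size-$j$ locker has size $j$ from then on. Put $\ell_i(v)=v_i$.

In both models the state space is $\{y\in\mathbb Z_+^n:\ell_i(y-b)\le0\text{ for all }i\}$. Let $g^*(b)$ be the optimal long-run average rejection cost.

Suárez et al. study model R with an additional rule: a parcel must be accepted when a locker of its own size is free. Let $g^U$ be the optimum under that rule. Let $g^{AA}$ be the cost of their always-accept (AA) policy, which accepts as many parcels as possible in decreasing order of size. Then $g^*\le g^U\le g^{AA}$.

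Throughout, **$g$ denotes any one of the following**: $g^*$ in model R, $g^*$ in model F, or $g^U$ or $g^{AA}$ in model R provided that

$$\pi_i\le p\,\pi_{i+1},\qquad i=1,\dots,n-1.\tag{1}$$

Condition (1) holds for all penalty vectors tested by Suárez et al. when $p\ge1/2$. It is not needed for $g^*$.

We fix $T\geq 1$ and consider assortments in the *window* $|b-L|\le T\sqrt N$. The positive constants $C$ and $k$ may change from line to line and depend only on $n,p,\pi,\alpha,T$. In the lemmas and proofs we take $N$ large. The theorems extend to bounded $N$ by increasing their constants.

### 2.2 Preemptive Relaxation

Following Suárez et al., we allow a stored parcel to be evicted at its rejection penalty. Write $u\preceq v$ for $u\le v$ in model R and for $\bar u\le\bar v$ in model F. Define

$$c(u)=\min\{\pi\cdot r:\ r\ge0,\ u-r\preceq0\},\qquad m(u)=\max_i\ell_i(u)^+ .$$

The minimizer is $r=u^+$ in model R. In model F it is given by $\bar r_i=\max_{j\ge i}(\bar u_j)^+$, because $\pi\cdot r=\sum_i(\pi_i-\pi_{i-1})\bar r_i$ with $\pi_0=0$. In both cases $0\le r\le u^+$. The function $c$ is convex and positively homogeneous, hence subadditive, and $\pi_1(\bar u_i)^+\le c(u)\le\pi_n|u|$ for all $i$.

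Let $X$ be $\mathbb Z_+^n$ or $\mathbb R^n$, let $b\in X$, and let $S=\{y\in X:m(y-b)=0\}$. Call $W:X\to\mathbb R$ *admissible* if $W(y)-W(y')\le q\,c(y-y')$ for all $y,y'$. Put

$$\Phi(z)=\min_{y\in S}\{c(z-y)+W(y)\}.\tag{2}$$

Here $z$ counts the stored parcels together with the new batch. Subadditivity gives $\Phi(z)-\Phi(z')\le c(z-z')$. Call an action $y\in S$ *short* at $z$ if $|y-z|\le Km(z-b)$, where $K=2n+n\pi_n/(p\pi_1)$.

**Lemma 1.** *If $W$ is admissible and $z\in X$, then (2) has a short minimizer, and*

$$W(z)\le\Phi(z)\le W(z)+n\pi_n\,m(z-b).$$

*Proof.* Write $m=m(z-b)$. There is $y^0\in S$ with $y^0\le z$ and $|z-y^0|\le nm$. In model R, delete $m$ units starting from the largest size. In model F, take $z\wedge b$. Admissibility gives $W(y^0)\le W(z)$ and

$$c(z-y)+W(y)\ge W(z)+p\,c(z-y).$$

This proves the two bounds. It also shows that any $y$ at least as good as $y^0$ has $c(z-y)\le n\pi_nm/p$. For such a $y$, let $r$ attain $c(z-y)$ and put $w=z-r\in X$. Then $w\preceq y$ and $|r|\le n\pi_nm/(p\pi_1)$.

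In model R put $y'=w$. In model F, place $w$ in the smallest possible lockers:

$$s_0=0,\qquad s_i=(w_i+s_{i-1}-b_i)^+,\qquad y_i'=w_i+s_{i-1}-s_i .$$

Since $w\preceq y\le b$,

$$\bar w_{i+1}+s_i=\max_{j\le i+1}\{\bar w_j-(b_j+\dots+b_i)\}\le\bar y_{i+1}.$$

Hence $s_n=0$ and $\bar y'_{i+1}=\bar w_{i+1}+s_i$. Also $w\wedge b\le y'\le b$ and $|y'-w|=2|(w-b)^+|\le2nm$.

In both models $y'$ is short and $w\preceq y'\preceq y$. Therefore $c(z-y')\le\pi\cdot r$ and $W(y')\le W(y)$. The short actions form a compact set, so the minimum is attained there. ∎

In the *relaxed MDP*, a post-decision state $y$ leads to $Z=\mathrm{Bin}(y,q)+A$, and any state $y'$ may then be chosen at cost $c(Z-y')$. The probability of $Z=0$ is bounded below on the finite state space. Value iteration therefore contracts the span and yields a solution of

$$W(y)+\hat g(b)=\mathbb E[\Phi(Z)\mid y],\tag{3}$$

where $\hat g(b)$ is the optimal relaxed cost.

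Equation (3) extends $W$ to $\mathbb Z_+^n$, and this extension is admissible. Indeed, $y$ can be turned into $y'$ by deleting, enlarging (in model F only) and adding single parcels, at total $c$-cost $c(y-y')$. Each move changes $Z$ only if the parcel concerned stays, which has probability $q$.

**Lemma 2.** *In the window, $0\le g(b)-\hat g(b)\le Ce^{-N/C}$.*

*Proof.* Every original action is available in the relaxation at no greater cost, which gives the first inequality.

From any feasible $y$ we have $\mathbb E\,\ell_i(Z-b)\le p\,\ell_i(L-b)\le T\sqrt N$. By Chernoff bounds, the event

$$Km(Z-b)\le\min_jA_j\tag{4}$$

fails with probability at most $Ce^{-N/C}$. On (4), the minimizer constructed in Lemma 1 has $r\le A$, so it evicts nothing. In model F it also moves no stored parcel, since $y'\ge w\wedge b\ge Z-A$.

Use this action on (4), and otherwise reject the batch. In the latter case the cost is at most $\pi\cdot A$, and the new state satisfies $y'\le Z$, so $W(y')\le W(Z)\le\Phi(Z)$. Thus cost plus $W(y')$ exceeds $\Phi(Z)$ by at most $\pi\cdot A$, and only when (4) fails. Summing (3) over cycles proves the claim for $g^*$.

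Now assume (1) in model R. Let $y^G$ be the lexicographically largest $y\in S$ with $y\le z$, reading from size $n$ down. Let $y$ be the lexicographically largest minimizer of (2) with $y\le z$. Suppose they differ, and let $j$ be the largest index at which they do.

If $y+e_j\in S$, this action lowers the objective by at least $p\pi_j$. Otherwise the largest constraint it violates has an index $i<j$. Then $\bar y_i=\bar b_i\ge\bar b_j>\bar y_j$, so $y_l>0$ for some $i\le l<j$. The action $y+e_j-e_l$ is feasible and changes the objective by at most $\pi_l-p\pi_j\le0$. Both cases contradict the choice of $y$.

Hence $y^G$ is a minimizer, and $|z-y^G|\le Km(z-b)$ by the proof of Lemma 1. On (4) it evicts nothing, so it is the AA action. The preceding estimate therefore applies to $g^{AA}$, and hence to $g^U$. ∎

## 3 The Gaussian Model and Relative Value Iteration

### 3.1 Scaling

Put $\varepsilon=N^{-1/2}$. In Sections 3 and 4 we replace each count vector $y$ by $\varepsilon(y-L)$ and multiply costs by $\varepsilon$. The capacity becomes $\beta=\varepsilon(b-L)$, with $|\beta|\le T$. From now on,

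$$X^\varepsilon=\varepsilon(\mathbb Z_+^n-L),\qquad S=\{y\in\mathbb R^n:m(y-\beta)=0\},\qquad S^\varepsilon=S\cap X^\varepsilon .$$

Lemma 1 is unaffected by this change of variables. Equation (3) becomes

$$W^\varepsilon+\gamma^\varepsilon(\beta)=P^\varepsilon\Phi^\varepsilon,\qquad P^\varepsilon h(y)=\mathbb E\,h(qy+\zeta^\varepsilon),\qquad\gamma^\varepsilon(\beta)=\varepsilon\hat g(b).$$

We normalize $W^\varepsilon(\beta)=0$. Formula (2) defines $\Phi^\varepsilon$ on all of $\mathbb R^n$ as a $\pi_n$-Lipschitz function.

The noise $\zeta^\varepsilon$ is the sum of $\xi^\varepsilon=\varepsilon(A-\lambda)$ and an independent centered, scaled binomial vector with variances $q\alpha_j+\varepsilon pq\,y_j$. Since there are $O(N)$ lockers, each of its moments is bounded uniformly in $\varepsilon$ and $y\in S^\varepsilon$.

The *Gaussian model* has state space $S$, the same cost $c$, and kernel $Ph(y)=\mathbb E\,h(qy+\zeta)$. Here $\zeta$ is the sum of $\xi\sim\mathcal N(0,\operatorname{diag}\alpha)$ and an independent $\mathcal N(0,q\operatorname{diag}\alpha)$ vector.

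We use the following theorem of Rio (2009); see also Bobkov (2013). If $U_l$ are independent and centered with total variance $s^2>0$, then their sum can be coupled with $U\sim\mathcal N(0,s^2)$ so that

$$\mathbb E\Big(\sum_l U_l-U\Big)^2\le C_{\rm abs}\,s^{-2}\sum_l\mathbb EU_l^4,$$

where $C_{\rm abs}$ is universal. The right side is bounded for binomial variables, and for Poisson variables split into summands of mean at most one. Rescaling, and correcting the binomial standard deviations by $O(\varepsilon|y|)$, gives a coupling with

$$\|\zeta^\varepsilon-\zeta\|_2+\|\xi^\varepsilon-\xi\|_2\le C\varepsilon\langle y\rangle .\tag{5}$$

For $y\in S$ and any $v$, we have $\ell_i(qy+v-\beta)\le\ell_i(v)+T$. Hence every short action $y'$ at $z=qy+v$ satisfies

$$m(z-\beta)\le|v|+T,\qquad |y'|\le|z|+Km(z-\beta)\le q|y|+C\langle v\rangle .\tag{6}$$

Consider any process that starts at $\beta$, uses short actions, and has noise with bounded moments. By (6) and Minkowski's inequality, all its moments are bounded uniformly in time.

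### 3.2 Relative Value Iteration

The next lemma adapts the proof of Harris' theorem by Hairer and Mattingly (2011). It applies to optimal control because the noise acts before the action is chosen. For a function $\omega$ on the state space, put

$$\|\omega\|=\sup_{y,y'}\frac{|\omega(y)-\omega(y')|}{2+\eta|y|+\eta|y'|}.$$

**Lemma 3.** *There are $\eta>0$ and $\theta<1$, independent of $\varepsilon$ and of $\beta$ in the window, with the following property. Suppose $h$ is measurable and, for every $z$, $h(z)$ lies between the infimum and supremum of $\omega$ over the short actions at $z$. Then $\|Ph\|\le\theta\|\omega\|$ in the Gaussian model, and $\|P^\varepsilon h\|\le\theta\|\omega\|$ in the lattice model.*

*Proof.* We write $P$ for either kernel. Assume $\|\omega\|=1$. After subtracting the constant $\sup_y(\omega(y)-1-\eta|y|)$, we have $|\omega(y)|\le1+\eta|y|$. Then $|h|\le1+\eta V$, where $V(z)=|z|+Km(z-\beta)$. By (6), $PV(y)\le q|y|+C_0$ for a constant $C_0$.

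Put $s=|y|+|y'|$. If $s\ge4C_0/p$, then

$$|Ph(y)-Ph(y')|\le2+\eta(1-p/2)s .$$

If $s<4C_0/p$, the two laws of $z$ have common mass at least some $\kappa>0$. This is clear for the Gaussian kernel. On the lattice, the binomial part of the noise is bounded with probability at least $1/2$. Stirling's formula for the Poisson part then gives each lattice point with $|z|\le1$ probability at least $\varepsilon^n/C$. Choosing $\eta=\kappa/(2C_0)$, we obtain

$$|Ph(y)-Ph(y')|\le2(1-\kappa)+\eta(qs+2C_0)=2-\kappa+\eta qs .$$

In both cases the ratio to $2+\eta s$ is bounded away from one. ∎

In the Gaussian model put $W_0=0$ and $W_{t+1}=P\Phi_t$, where $\Phi_t$ is obtained from $W_t$ by (2). Thus $W_t(y;\beta)$ is the optimal cost of $t$ cycles. By induction it is admissible in $y\in\mathbb R^n$ and jointly convex in $(y,\beta)$.

By Lemma 1, Lemma 3 applies to $\omega=W_{t+1}-W_t$ and $h=\Phi_{t+1}-\Phi_t$. So $\|W_{t+1}-W_t\|$ decays geometrically, and $W_t-W_t(\beta)$ converges to an admissible function $W$ with

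$$W+\gamma(\beta)=P\Phi,\qquad W(\beta)=0,\qquad\gamma(\beta)=\lim_{t\to\infty}W_t(\beta;\beta)/t .\tag{7}$$

This defines a convex function $\gamma$ on $\mathbb R^n$, one for each operating model. Since $W$ is a Gaussian convolution of a Lipschitz function, $\nabla W$ and $\nabla^2W$ are bounded by $C$.

### 3.3 Strong Convexity

**Lemma 4.** *(a) The function $\gamma$ is strongly convex on $\{|\beta|\le T\}$.*

*(b) If $y,y'\in S$ and $\langle y\rangle,\langle y'\rangle\le\rho$, then*

$$W(y)+W(y')-2W\big(\tfrac{y+y'}2\big)\ge\frac{|y-y'|^2}{C\rho^{k}}.$$

*Proof.* Run two systems with capacities $\beta,\beta'$, from feasible states $y,y'$, with the same noise. A superscript $\circ$ denotes the average over the two systems. Put

$$\Gamma_t(y,y')=W_t(y;\beta)+W_t(y';\beta')-2W_t(y^\circ;\beta^\circ)\ge0 .$$

Let $y_1,y_1'$ be short minimizers for $\Phi_t$ at $z=qy+\zeta$ and $z'=qy'+\zeta$, and define

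$$\Delta=\Phi_t(z;\beta)+\Phi_t(z';\beta')-2\Phi_t(z^\circ;\beta^\circ)-\Gamma_t(y_1,y_1').$$

The averaged system may choose $y_1^\circ$, so $\Delta\ge0$. Moreover,

$$\Gamma_{t+1}(y,y')=\mathbb E\,\Gamma_t(y_1,y_1')+\mathbb E\Delta .\tag{8}$$

Let $u=z-\beta$, $u'=z'-\beta'$ and $\delta=u-u'=q(y-y')-(\beta-\beta')$. We claim that for each $D$ there is $C_D$ such that

$$\mathbb E\Delta\ge|\delta|^2/C_D\qquad\text{whenever }|y|,|y'|\le D.\tag{9}$$

Fix $i$. Let $E_i$ be the event that $-|\ell_i(\delta)|/4\le\ell_i(u^\circ)\le0$ and that

* in model R, $\ell_j(u^\circ)\le0$ for all $j\ne i$;
* in model F, $u_j^\circ\le0$ for $j<i$ and $u_j^\circ\ge|\delta|$ for $j>i$.

The forms $\ell_j$ are linearly independent, so $\Pr(E_i)\ge|\ell_i(\delta)|/C_D$.

In model R put $v=v'=0$. In model F let $v,v'$ agree with $u,u'$ in the coordinates $j>i$ and vanish elsewhere. On $E_i$ we have $v,v'\ge0$, and $z^\circ-v^\circ$ is feasible for $\beta^\circ$. Also,

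$$c(z-y_1)=\pi\cdot v+c(z-v-y_1),\qquad c(z-v-y_1)\ge\pi_1\ell_i(u)^+,$$

and likewise with primes. In model F both relations follow from the formula for $\bar r$, because $z-v-y_1$ is nonnegative in the coordinates $j>i$.

Put $a=c(z-v-y_1)+c(z'-v'-y_1')$. The larger of $\ell_i(u)$ and $\ell_i(u')$ is at least $|\ell_i(\delta)|/4$, so $a\ge\pi_1|\ell_i(\delta)|/4$. Choosing the action $z^\circ-v^\circ$ and using admissibility gives

$$2\Phi_t(z^\circ;\beta^\circ)\le2\pi\cdot v^\circ+2W_t(y_1^\circ;\beta^\circ)+qa .$$

Thus $\Delta\ge pa$ on $E_i$. Taking the index $i$ that maximizes $|\ell_i(\delta)|$ proves (9).

Call a cycle *calm* if $\zeta\in[-T-1,-T]^n$. This has a fixed positive probability. In a calm cycle $z$ and $z'$ are feasible, so the only short actions are $y_1=z$ and $y_1'=z'$.

For (a), apply (8) and (9) in two consecutive cycles, keeping the second gain only if the first cycle is calm. When $|y|,|y'|\le D$, the total gain is at least a constant multiple of $|\delta|^2+|\delta_1|^2$, where $\delta_1=q^2(y-y')-(\beta-\beta')$. Since $q\delta-\delta_1=p(\beta-\beta')$, the gain is at least $|\beta-\beta'|^2/C_D$.

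Start the systems at $\beta$ and $\beta'$. By (6), for a suitable $D$, both states have norm at most $D$ with probability at least $1/2$ at each time. Hence $\Gamma_{2t}(\beta,\beta')\ge t|\beta-\beta'|^2/C$. Dividing by $2t$ and using (7) proves (a).

For (b), take $\beta'=\beta$ and $s=\lceil\log\rho/\log(1/q)\rceil$. The first $s$ cycles are calm with probability at least $C^{-s}$. After them, both states have norm at most $1+n(T+1)/p$, and their difference is $q^s(y-y')$. By (8) and (9),

$$\Gamma_t(y,y')\ge C^{-s-1}q^{2s}|y-y'|^2\qquad\text{for }t>s.$$

Letting $t\to\infty$ proves (b). ∎

## 4 The Marginal Value of a Locker

We compare the lattice and Gaussian models in three stages: relative value functions, optimal actions, and long-run averages.

### 4.1 Relative Value Functions

**Lemma 5.** *(a) $|\gamma^\varepsilon(\beta)-\gamma(\beta)|\le C\varepsilon$.*

*(b) For $y\in S^\varepsilon$, $Z=qy+\zeta^\varepsilon$ and $v\in\{0,-\varepsilon e_j\}$,*

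$$\mathbb E\big[\Phi^\varepsilon(Z+v+\varepsilon e_j)-\Phi^\varepsilon(Z+v)\big]=\frac\varepsilon q\,\partial_jW(y)+O(\varepsilon^2\langle y\rangle^2).$$

*(c) The function $W^\varepsilon-W$ is $C\varepsilon\rho^2$-Lipschitz on $\{y\in S^\varepsilon:\langle y\rangle\le\rho\}$.*

*Proof.* For $z\in X^\varepsilon$, let $\tilde\Phi(z)=\min_{y\in S^\varepsilon}\{c(z-y)+W(y)\}$. We first show that

$$0\le\tilde\Phi(z)-\Phi(z)\le C\varepsilon\big(1+\langle z\rangle m(z-\beta)\big).\tag{10}$$

Take a short minimizer $y$ for $\Phi(z)$. If $y\ge-\varepsilon L$, rounding it down gives a point of $S^\varepsilon$ and changes the objective by $O(\varepsilon)$. Otherwise $|y|\ge1/(C\varepsilon)$, so $\varepsilon\langle z\rangle\ge1/C$, and (10) follows from the two bounds in Lemma 1.

Put $\omega=W^\varepsilon-W$ on the finite set $S^\varepsilon$, and put $h=\Phi^\varepsilon-\tilde\Phi$. By Lemma 1, this pair satisfies the hypothesis of Lemma 3. Subtracting the two Bellman equations and using (5), (6) and (10),

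$$\omega+\gamma^\varepsilon-\gamma=P^\varepsilon h+P^\varepsilon(\tilde\Phi-\Phi)+(P^\varepsilon-P)\Phi=P^\varepsilon h+O(\varepsilon\langle y\rangle).$$

Hence $\|\omega\|\le\theta\|\omega\|+C\varepsilon$. Since $\omega(\beta)=0$, we obtain $|\omega(y)|\le C\varepsilon\langle y\rangle$, and then $|h(z)|\le C\varepsilon\langle z\rangle$. Evaluating the display at $y=\beta$ gives (a). We also obtain

$$|\Phi^\varepsilon(z)-\Phi(z)|\le C\varepsilon\langle z\rangle^2,\qquad z\in X^\varepsilon.\tag{11}$$

For (b), a Poisson variable $A$ with mean $\lambda$ satisfies $\mathbb E[\phi(A+1)-\phi(A)]=\mathbb E[\phi(A)(A-\lambda)]/\lambda$. So the left side of (b) equals

$$\frac{\varepsilon}{\alpha_j}\,\mathbb E\big[(\Phi^\varepsilon(Z+v)-\Phi(qy))\,\xi_j^\varepsilon\big].$$

Gaussian integration by parts gives

$$\frac\varepsilon q\,\partial_jW(y)=\frac{\varepsilon}{\alpha_j}\,\mathbb E\big[(\Phi(qy+\zeta)-\Phi(qy))\,\xi_j\big].$$

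By (5), (11) and the Cauchy–Schwarz inequality, the two expectations differ by $O(\varepsilon\langle y\rangle^2)$.

For $v=0$, the left side of (b) is $(W^\varepsilon(y+\varepsilon e_j)-W^\varepsilon(y))/q$. Since $\nabla^2W$ is bounded, $\omega(y+\varepsilon e_j)-\omega(y)=O(\varepsilon^2\langle y\rangle^2)$. Any $y,y'\in S^\varepsilon$ are joined within $S^\varepsilon$ by a lattice path through $y\wedge y'$ of length $|y-y'|$. Summing along it gives (c). ∎

### 4.2 Optimal Policies

By Lemma 4(b), the Gaussian problem (2) has a unique minimizer $\sigma(z)$, which is short. Let $\sigma^\varepsilon(z)$ be any short minimizer in the lattice model. The next proof uses the sign-compatible decomposition behind the proximity theorems of Cook et al. (1986) and Hochbaum and Shanthikumar (1990).

**Lemma 6.** *Let $z'\in\mathbb R^n$ and $\rho=\langle z\rangle+\langle z'\rangle$. Then*

$$|\sigma^\varepsilon(z)-\sigma(z')|\le C\rho^k(\varepsilon+|z-z'|)\qquad\text{for }z\in X^\varepsilon,$$

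$$|\sigma(z)-\sigma(z')|\le C\rho^k|z-z'|\qquad\text{for }z\in\mathbb R^n.$$

*Proof.* Put $y=\sigma^\varepsilon(z)$ and $y'=\sigma(z')$, so that $|y|,|y'|\le C\rho$. If $y'\ge-\varepsilon L$ fails, then $\varepsilon\rho\ge1/C$ and the first bound is immediate. Otherwise let $r,r'$ attain $c(z-y)$ and $c(z'-y')$. Both $(z,y,r)$ and $(z',y',r')$ lie in the polyhedron

$$r\ge0,\qquad z-y-r\preceq0,\qquad\ell_i(y)\le\ell_i(\beta)\ \text{ for all }i,\qquad y\ge-\varepsilon L .$$

List the linear forms in these constraints, together with the coordinates of $z$. The list has integer coefficients and does not depend on $\varepsilon$ or $\beta$. Consider the cone of vectors on which each listed form either vanishes or has the sign it has on the difference of the two triples. There are finitely many such cones, each generated by finitely many integer vectors. Write

$$(z'-z,\ y'-y,\ r'-r)=\sum_lt_l\nu_l,\qquad t_l\ge0,$$

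in terms of these generators.

Any vector $\sum_l s_l\nu_l$ with $0\le s_l\le t_l$ can be added to the first triple, or subtracted from the second, without leaving the polyhedron. This is because every listed form stays between its two original values.

Take $s_l=\varepsilon\lfloor t_l/(2\varepsilon)\rfloor$ if the $z$-part of $\nu_l$ is zero, and $s_l=0$ otherwise. In the latter case $t_l\le|z-z'|$, since the $z$-parts are integral and do not cancel. The resulting vector has the form $(0,h,h')$ with $h\in\varepsilon\mathbb Z^n$, and

$$y'-y=2h+w,\qquad|w|\le C(\varepsilon+|z-z'|).$$

Moreover $y+h\in S^\varepsilon$, while $y'-h$ and $y+2h$ lie in $S$. All three have norm at most $C\rho$.

Compare $(y,r)$ with $(y+h,r+h')$ at $z$, and $(y',r')$ with $(y'-h,r'-h')$ at $z'$. When the two optimality inequalities are added, the penalty terms cancel:

$$0\le W^\varepsilon(y+h)-W^\varepsilon(y)+W(y'-h)-W(y').$$

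By Lemma 5(c) and the bound on $\nabla^2W$, this implies

$$W(y)+W(y+2h)-2W(y+h)\le C(\varepsilon\rho^2+|w|)\,|h| .$$

Lemma 4(b) now gives $|h|\le C\rho^k(\varepsilon+|z-z'|)$, which proves the first bound.

For the second bound, use $W$ in both problems and take $s_l=t_l/2$ in place of the rounded value. Drop the constraint $y\ge-\varepsilon L$, but keep the coordinates of $y$ in the list. ∎

We pass to long-run averages through the Poisson equation, as in the generator comparisons of Gurvich (2014).

**Lemma 7.** *There is a vector $G(\beta)$ with the following property. Let $\tilde\sigma$ be $\sigma$ or $\sigma^\varepsilon$, and let $0\le\tau\le1$, with $\tau\ge\varepsilon$ in the second case. Suppose $y_0=\beta$ and $y_{t+1}=\tilde\sigma(qy_t+v_{t+1})$. Suppose also that, given the past, $v_{t+1}$ has uniformly bounded moments of each order and can be coupled with $\zeta$ so that $\|v_{t+1}-\zeta\|_2\le C\tau\langle y_t\rangle$. Then every limit point of the time averages of $-\frac pq\,\mathbb E\nabla W(y_t)$ is within $C\tau$ of $G(\beta)$.*

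*Proof.* Let $\phi=-\frac pq\partial_jW$ and $Q\omega=P(\omega\circ\sigma)$. Lemma 3 gives $\|Q^t\phi\|\le C\theta^t$. Hence $\psi=\sum_{t\ge0}(Q^t\phi-Q^t\phi(\beta))$ converges on $S$ and satisfies $|\psi(y)|\le C\langle y\rangle$. It solves

$$\psi=\phi-G_j(\beta)+Q\psi$$

for a constant $G_j(\beta)$. The last term is a Gaussian convolution of a function of linear growth, and $\nabla\phi$ is bounded. Therefore $|\nabla\psi(y)|\le C\langle y\rangle$. Now

$$\mathbb E\phi(y_t)-G_j(\beta)=\mathbb E[\psi(y_t)-\psi(y_{t+1})]+\mathbb E\big[\psi(\tilde\sigma(qy_t+v_{t+1}))-\psi(\sigma(qy_t+\zeta))\big].$$

The first term telescopes. By Lemma 6, the second is bounded in absolute value by

$$C\,\mathbb E\big[(\langle y_t\rangle+|v_{t+1}|+|\zeta|)^k\,(\tau+|v_{t+1}-\zeta|)\big].$$

This is $O(\tau)$ by the Cauchy–Schwarz inequality and the moment bounds that follow from (6). ∎

### 4.3 Marginal-Value Formula

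**Theorem 1.** *On every bounded set, the function $\gamma$ in (7) is strongly convex and has a Lipschitz gradient. For every $T$ there is $C$ such that, for all $N\ge1$, all $b\in\mathbb Z_+^n$ with $\beta=(b-L)/\sqrt N$ satisfying $|\beta|\le T$, and all $j$,*

$$\big|g(b)-\sqrt N\gamma(\beta)\big|\le C,\qquad\big|g(b+e_j)-g(b)-\partial_j\gamma(\beta)\big|\le\frac C{\sqrt N}.$$

*Proof.* Strong convexity is Lemma 4(a), and the first estimate follows from Lemmas 2 and 5(a). For the rest, we operate the system with capacity $\beta+d$ by translating the optimal policy for $\beta$.

First consider the Gaussian model with $|d|\le1$. Start at $\beta+d$, and at $z'$ choose $\sigma(z'-d)+d$. After subtracting $d$, the states follow

$$z_{t+1}=qy_t+\zeta_{t+1}-pd,\qquad y_{t+1}=\sigma(z_{t+1}).$$

The cost of a cycle is $\Phi(z_{t+1})-W(y_{t+1})$. By (7),

$$\mathbb E[\Phi(z_{t+1})\mid y_t]=\gamma(\beta)+W\big(y_t-\tfrac pq d\big)=\gamma(\beta)+W(y_t)-\tfrac pq\,d\cdot\nabla W(y_t)+O(|d|^2).$$

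Averaging over time and applying Lemma 7 with $\tau=|d|$ gives

$$\gamma(\beta+d)\le\gamma(\beta)+G(\beta)\cdot d+C|d|^2 .$$

A convex function with such a bound at every point is differentiable and has a locally Lipschitz gradient. Thus $\nabla\gamma=G$.

Next consider the relaxed lattice model with $d=\pm\varepsilon e_j$, again started at $\beta+d$. On observing $z'_t$, let $z_t$ be a point of $X^\varepsilon$ nearest to $z_t'-d$. Put $y_t=\sigma^\varepsilon(z_t)$, and choose a lattice state feasible for $\beta+d$ that is nearest to $y_t+d$.

Both nearest-point corrections have size $O(\varepsilon)$. By (5), the process $(y_t)$ therefore satisfies the hypotheses of Lemma 7 with $\tau=\varepsilon$. A correction is needed only when a parcel count is zero, which forces $|y_t|$ or $|z_t|$ to exceed $1/(C\varepsilon)$. By (6) and Markov's inequality, this has probability $O(\varepsilon)$. Since $c$ and $\Phi^\varepsilon$ are Lipschitz, corrections contribute $O(\varepsilon^2)$ per cycle to the expectations below.

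Apart from corrections, the cost of a cycle is $\Phi^\varepsilon(z_{t+1})-W^\varepsilon(y_{t+1})$. The states $y_t$ and $y_t+d$ differ by one size-$j$ parcel. Couple all other pickups and the arrivals, and let $Z$ be the successor of $y_t$ under $P^\varepsilon$. Then $z_{t+1}=Z$ if that parcel stays. If it is collected, which has probability $p$, then $z_{t+1}=Z-d$.

Apply Lemma 5(b) at $y_t$ with $v=-\varepsilon e_j$ when $d=\varepsilon e_j$, and at $y_t-\varepsilon e_j$ with $v=0$ when $d=-\varepsilon e_j$. In both cases,

$$\mathbb E\,\Phi^\varepsilon(z_{t+1})=\gamma^\varepsilon(\beta)+\mathbb EW^\varepsilon(y_t)-\tfrac pq\,d\cdot\mathbb E\nabla W(y_t)+O(\varepsilon^2).$$

Averaging over time and applying Lemma 7,

$$\gamma^\varepsilon(\beta+d)-\gamma^\varepsilon(\beta)\le\nabla\gamma(\beta)\cdot d+C\varepsilon^2 .$$

The same inequality at $\beta+d$ in the direction $-d$ gives the matching lower bound, because $\nabla\gamma$ is Lipschitz. Dividing by $\varepsilon$ and applying Lemma 2 completes the proof. ∎

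**Remark.** Theorem 1 does not determine the signs of unit second differences of $g$, which are no larger in order than its error term. It is therefore consistent with the counterexamples to discrete convexity of Suárez et al. Over distances exceeding a fixed number of lockers, the curvature of $\gamma$ dominates the error.

## 5 Locker Assortment Problem

### 5.1 Square-Root Rule and Local Search

Let $f_i$ be the cost per cycle of a size-$i$ locker, and let $\mathcal C(b)=g(b)+f\cdot b$. We assume

$$0<f_1<\dots<f_n,\qquad f_i<p\pi_i\quad\text{for all }i.\tag{12}$$

Thus larger lockers cost more, and a locker that is always in use pays for itself. The facility costs in the July 2026 experiments of Suárez et al. satisfy (12). Constants may now also depend on $f$.

Let $b^0=\lceil L\rceil$ be the *nominal design*. A *local optimum* is a design that cannot be improved by adding or removing one locker. The exchange-neighborhood search of Suárez et al. starts at $b^0$, so it ends at a local optimum with $\mathcal C(b)\le\mathcal C(b^0)$.

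**Theorem 2.** *Under (12), the function $J(\beta)=\gamma(\beta)+f\cdot\beta$ has a unique minimizer $\beta^*$. There is a constant $K_0$ such that the following hold for all $N\ge1$.*

*(a) Every local optimum $b$ with $\mathcal C(b)\le\mathcal C(b^0)$, and in particular every global optimum, satisfies*

$$\big|b-L-\sqrt N\beta^*\big|\le K_0 .$$

*(b) Every such $b$, and also the square-root design $\hat b=\lceil L+\sqrt N\beta^*\rceil^+$, costs at most $\min\mathcal C+K_0/\sqrt N$.*

*Proof.* Let $o_i$ be the long-run mean number of parcels of original size $i$ stored after replenishment under an optimal policy. These parcels are admitted at rate $po_i$. Hence $o\le L$, $\bar o\le\bar b$ and $g^*(b)=p\pi\cdot(L-o)$. Since $g\ge g^*$, with $f_0=0$ we have

$$\mathcal C(b)-f\cdot L\ \ge\ \sum_i(p\pi_i-f_i)(L_i-o_i)+\sum_i(f_i-f_{i-1})(\bar b_i-\bar o_i)\ \ge\ c_0|b-L|,$$

where $c_0>0$ depends only on $p,\pi,f$.

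Dividing by $\sqrt N$ and applying Theorem 1 gives $J(\beta)\ge c_0|\beta|$. So $J$ has a minimizer, which is unique by strong convexity. Theorem 1 also gives $\mathcal C(b^0)\le f\cdot L+C\sqrt N$. All designs with $\mathcal C(b)\le\mathcal C(b^0)$ therefore lie in a fixed window, which we enlarge to contain $\hat b$.

Let $b$ be a local optimum in this window. For large $N$ all its coordinates are positive, so $\mathcal C(b\pm e_j)\ge\mathcal C(b)$ for every $j$. Theorem 1 yields $|\nabla J(\beta)|\le C/\sqrt N$. Strong convexity then gives $|\beta-\beta^*|\le C/\sqrt N$, which is (a).

For any $b$ in the window, sum the marginal-value formula along a shortest lattice path from $\hat b$. With $D=|b-\hat b|$ and $\hat\beta=(\hat b-L)/\sqrt N$,

$$\mathcal C(b)-\mathcal C(\hat b)=\sqrt N\,\big[J(\beta)-J(\hat\beta)\big]+O(D/\sqrt N).$$

Since $J(\beta)-J(\beta^*)$ lies between two positive multiples of $|\beta-\beta^*|^2$,

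$$\frac{D^2/C-C}{\sqrt N}\ \le\ \mathcal C(b)-\mathcal C(\hat b)\ \le\ \frac{C(D^2+1)}{\sqrt N}.\tag{13}$$

Apply the left inequality to a global optimum and the right inequality to the designs in (a). This proves (b). ∎

**Remark.** The total cost is of order $N$, so the relative gap in (b) is $O(N^{-3/2})$. By (13), the nominal design itself loses an amount of order $\sqrt N$ unless $\beta^*=0$.

### 5.2 Exact Optimization

Theorem 2 reduces the search for an optimum from a simplex containing order $N^n$ designs to a ball of fixed radius. The ball can be located without solving the Gaussian model.

**Algorithm 1** (multiscale local search).

1. Halve $N$ repeatedly until it lies in $[1,2)$. At that scale, run local search from the nominal design.
2. Double the scale repeatedly until it returns to $N$. At each scale, let $L$ be the offered load and $b$ the previous result. Run local search from the cheaper of $\lceil L\rceil$ and $\lceil L+\sqrt2\,(b-L/2)\rceil^+$.
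3. Return the cheapest design within distance $2K_0$ of the last result.

**Corollary.** *Under (12), Algorithm 1 returns an optimal assortment after $O(1+\log N)$ evaluations of the cost. Only $O(1)$ of them are made at each scale.*

*Proof.* Each local search ends at a design covered by Theorem 2(a). The extrapolated design at the next scale is therefore within bounded distance of $\hat b$. By the right inequality in (13), it costs at most $\mathcal C(\hat b)+C/\sqrt N$, where $N$ is the current scale.

Every design visited at that scale costs no more than this, and no more than the nominal design. By the left inequality in (13), it lies within bounded distance of $\hat b$. Local search never revisits a design, so it makes $O(1)$ evaluations. At bounded scales, including the first, the window itself contains $O(1)$ designs. Step 3 finds a global optimum by Theorem 2(a). ∎

## 6 Conclusion

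The locker-assortment objective is not discrete convex, but near the offered load its marginal values follow the gradient of a strongly convex function to within $O(N^{-1/2})$. As a result, one convex problem that does not depend on the scale of demand determines the optimal assortment up to a bounded number of lockers. Local search has the same accuracy, with or without relocation, and its absolute cost gap tends to zero as the service point grows.

The analysis has three limits. First, we do not compute $K_0$ or its dependence on $n$ and $p$. Steps 1 and 2 of Algorithm 1 do not use this constant, but a numerical optimality certificate from step 3 would. Second, if own-size admission is mandatory in model R and (1) fails, our proof does not cover $g^U$, since the additional rule is not a convex constraint. Third, pickups are memoryless. With age-dependent pickups, differences between states can disappear before any capacity constraint binds, so Lemma 4(b) would need a replacement.
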